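# Exact Asymptotics for Shape-Constrained Kernel PDF Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a kernel density estimator moves when the observations are reweighted to enforce valid linear inequalities on its derivatives. We obtain a first-order expansion, with its exact constant, of the minimized Cramér–von Mises distance. It holds in any dimension and for any finite, strictly feasible system of constant-coefficient constraints, provided that the kernel is sufficiently smooth and the slack in the constraints varies slowly on the scale of the bandwidth. The constraints may bind on a set of positive volume. We also revisit the uniform bounds of Du, Parmeter, and Racine (2024) for quadratic contact on a hyperplane, at their bandwidth. In three or more dimensions, the constrained and unconstrained estimators eventually coincide. In two dimensions, for the $L_2$ weight criterion, the bounds improve by powers of the bandwidth, and the new uniform rate is optimal for sufficiently smooth kernels. In one dimension, no function satisfying the constraints can meet the published bounds.

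## 1 Introduction

Shape restrictions such as monotonicity and convexity allow qualitative knowledge to enter a nonparametric analysis. A convenient way to impose them on a kernel estimator is to attach a weight to each observation and to move the weights as little as the restrictions permit. A practitioner who does so will want to know how much the estimate changes. If the change is negligible, the theory of the unconstrained estimator carries over. If it is not, the restrictions may deliver a gain in efficiency.

The weighting approach goes back to Hall and Presnell (1999) and Hall and Huang (2001, 2002). Du, Parmeter, and Racine (2013) extend it to multiple constraints in multivariate regression, and Du, Parmeter, and Racine (2024), henceforth DPR, develop the density counterpart. Theorem 2 of DPR is the closest result to ours. It concerns constraints of order $d$ in dimension $r$, with bandwidth $h\asymp n^{-1/(3r+2d)}$. When the constraints bind only on a hyperplane, with quadratic contact, it asserts that the constrained and unconstrained estimators differ by $O_p(h^{d+(r+1)/2})$ uniformly. It also asserts that their ratio is $1+O_p(h^{d+r+1})$ beyond a distance $O_p(h^{(r+1)/4})$ from the hyperplane. DPR leave a finer comparison of the two estimators as an open problem.

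Related work includes Mammen (1991), who compares smoothing before and after isotonization, and Mammen et al. (2001), who treat constrained smoothing as a projection. Mammen (1995) counts the extremes and inflection points of kernel estimates. Westling, van der Laan, and Carone (2020) prove that isotonic correction is uniformly negligible under a strict monotonicity condition. Flat regions are studied by Groeneboom and Pyke (1983) for the Grenander estimator, and by Dette, Kroll, and Volgushev (2026) for rearrangements. Lee, Song, and Whang (2013) analyze one-sided $L_p$ functionals of kernel estimators. These correspond to constraints of order zero, for which the projection acts pointwise.

Our main result, Theorem 1, expands the integrated squared distance between the two estimators without prescribing the geometry of the contact set or a particular bandwidth exponent. It requires a sufficiently smooth kernel and slowly varying slack. To the best of our knowledge, no such expansion was available for general derivative constraints. Under the conditions of Corollary 1, it shows that imposing the constraints removes, to first order, all of the variance on the contact set.

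For hyperplane contact at the bandwidth of DPR, Theorem 3 gives the following uniform distances.

| Dimension | DPR | This paper |
|---|---|---|
| $r\ge3$ | $O_p(h^{d+(r+1)/2})$ | eventually zero, under either criterion |
| $r=2$ | $O_p(h^{d+3/2})$ | $h^{d+2}$ up to logarithms, under the $L_2$ weight criterion |
| $r=1$ | $O_p(h^{d+1})$ | at least $ch^{d+1}\sqrt{\log n}$, so the stated bound fails |

For $r\le2$, our upper bounds for the unmodified Cramér–von Mises estimator are integrated rather than uniform. With a sufficiently smooth kernel, that estimator attains the optimal uniform order once a pointwise band is added to its quadratic program.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2 Constraint-Weighted Kernel Density Estimation

Let $X_1,\ldots,X_n$ be independent draws from a density $f$ on $\mathbb R^r$, and put

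$$\hat f(x|p)=\frac1{h^r}\sum_{i=1}^np_iK\Big(\frac{x-X_i}{h}\Big).$$

The uniform weights $p_{unif}=(1/n,\ldots,1/n)$ give the ordinary estimator $\tilde f$, with mean $f_h=E\tilde f$. Let $\mathcal J$ be a compact rectangle with nonempty interior. The constraints are

$$\mathcal D_k\hat f(x|p)\ge0,\qquad x\in\mathcal J,\quad k=1,\ldots,T.\tag{2.1}$$

Here $\mathcal D_k=\sum_{\mathbf s}\alpha_{\mathbf s,k}\partial^{\mathbf s}$ has constant real coefficients and order $d_k\ge1$. We write $P_k$ for its part of order $d_k$, and set $d=\max_kd_k$.

### 2.1 Criteria for the Constraint Weights

The vector $\hat p$ minimizes one of the criteria

$$D_{CM}(p)=\int_{\mathbb R^r}\{\hat f(x|p)-\tilde f(x)\}^2dx,\qquad D_{L_2}(p)=\sum_{i=1}^n(p_i-1/n)^2,$$

subject to (2.1) and $\sum_ip_i=1$. Weights may be negative unless we say otherwise, and $\hat f=\hat f(\cdot|\hat p)$.

As a benchmark, let $f^\circ$ be the projection of $\tilde f$ onto the closed convex cone of all $g\in L^2(\mathbb R^r)$ that satisfy the constraints in the distributional sense on the interior of $\mathcal J$.

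### 2.2 The Local Cost of a Constraint

The noise in $\tilde f$ has size $\sigma_n=(nh^r)^{-1/2}$. Define the *standardized slack* $\lambda=(\lambda_1,\ldots,\lambda_T)$ by

$$\lambda_k(x)=h^{d_k}\mathcal D_kf_h(x)/\sigma_n\quad(x\in\mathcal J),\qquad\lambda_k(x)=\infty\quad(x\notin\mathcal J).$$

Let $Z$ be the convolution of $K$ with Gaussian white noise on $\mathbb R^r$, and let $Q_\ell=(0,\ell)^r$, where $\ell$ runs through $4,8,16,\ldots$. For $t\in[0,\infty]^T$, put

$$F_\ell(t,z)=\inf\big\{\|w-z\|^2_{L^2(Q_\ell)}:P_kw\ge-t_k\text{ on }Q_\ell\text{ for all }k\big\}.$$

The inequalities are distributional, and are void when $t_k=\infty$. The cost per unit volume is

$$\Psi(t)=\lim_{\ell\to\infty}\ell^{-r}EF_\ell(t,Z).\tag{2.2}$$

The limit exists because the sequence is nondecreasing, by restriction to subcubes, and is bounded by $\|K\|_2^2$, by taking $w=0$. It depends only on $K$ and the $P_k$. Lemma 3 shows that $\Psi$ is continuous and equals $\|K\|_2^2$ whenever some $t_k=0$.

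## 3 Asymptotic Properties of the Constrained Estimator

We first treat the integrated distance, then the uniform distance, and finally the hyperplane setting of DPR.

**Assumption A1.**

i) The density $f$ is bounded, and is continuous and positive on a neighborhood of $\mathcal J$.

ii) The kernel is a symmetric density supported in $[-1,1]^r$. Its derivatives of order at most $d$ belong to the Hölder class of some order $\beta>0$, where $\beta=1$ means Lipschitz.

iii) The bandwidth satisfies $h\asymp n^{-\gamma}$, with $0<\gamma<1/r$.

iv) For all $k$ and all large $n$, $\mathcal D_kf_h\ge0$ on $\mathcal J$. Some $q\in C^d(\mathbb R^r)$ satisfies $\mathcal D_kq\ge1$ on $\mathcal J$ for all $k$.

The first half of iv) holds whenever $f$ satisfies the constraints on a neighborhood of $\mathcal J$. The second half is strict feasibility, and is automatic when $T=1$.

Writing osc for the supremum minus the infimum, define

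$$V_n=\sum_k\int e^{-\lambda_k(x)}dx,\qquad W_n=\sum_k\int\operatorname{osc}\big(e^{-\lambda_k};x+[-h,h]^r\big)dx,\qquad\rho_n=h^{-d}\sigma_n^{\beta/r}\log n.$$

Thus $V_n$ is the effective volume on which the constraints matter, and $W_n=o(V_n)$ says that the slack varies slowly there. The quantity $\rho_n$ accounts for having only $n$ translates of the kernel to work with. If $K$ is infinitely differentiable, $\beta$ may be chosen to make $\rho_n$ smaller than any given power of $1/n$.

### 3.1 Integrated Distance from the Unconstrained Estimator

**Theorem 1** (Integrated Distance)**.** *Suppose that Assumption A1 holds and $\rho_n\to0$, and use the criterion $D_{CM}$. Then the program is feasible with probability tending to one, and the following hold.*

*i) $nh^rD_{CM}(\hat p)=O_p(V_n+W_n+\rho_n^2)$.*

*ii) If $W_n+\rho_n^2=o(V_n)$, then*

$$nh^rD_{CM}(\hat p)=\int_{\mathcal J}f(x)\,\Psi\Big(\frac{\lambda(x)}{\sqrt{f(x)}}\Big)dx+o_p(V_n),\tag{3.1}$$

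*and $nh^r\|\hat f-f^\circ\|_2^2=o_p(V_n)$.*

*iii) All of these conclusions persist if the program also requires $p_i\ge0$ for all $i$, or*

$$\sup_{\mathcal J}|\hat f(\cdot|p)-\tilde f|\le C_0\sigma_n\sqrt{\log n},\tag{3.2}$$

*or both, where $C_0$ is a sufficiently large constant.*

Part ii) shows that reweighting is, to first order, as effective as projecting onto all functions of the required shape. By part iii), negative weights bring no first-order advantage.

When the constraints bind on a set of positive volume, the constant takes a simple form.

**Corollary 1** (Flat Regions)**.** *Suppose that Assumption A1 holds, $\rho_n\to0$, and $\gamma<1/(r+2d)$. Let each $\mathcal D_kf$ be continuous near $\mathcal J$, and let each $\mathcal C_k=\{x\in\mathcal J:\mathcal D_kf(x)=0\}$ have a boundary of measure zero. Put $\mathcal C=\bigcup_k\mathcal C_k$, $\pi_0=P(X_1\in\mathcal C)$, and $f^*=f_h1_{\mathcal C}+\tilde f1_{\mathcal C^c}$. Then, under $D_{CM}$,*

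$$nh^rD_{CM}(\hat p)\xrightarrow{p}\pi_0\|K\|_2^2,\qquad nh^r\|\hat f-f^*\|_2^2\xrightarrow{p}0.$$

The oracle $f^*$ has the same bias as $\tilde f$, and its integrated variance is $\{1-\pi_0+o(1)\}\|K\|_2^2/(nh^r)$. Hence valid constraints can produce a first-order gain. For first-order constraints, the corollary covers the usual bandwidth $h\asymp n^{-1/(r+4)}$.

### 3.2 Uniform Distance from the Unconstrained Estimator

**Theorem 2** (Uniform Distance)**.** *Suppose that Assumption A1 holds.*

*i) There is a constant $C$ with the following property. If $\min_k\inf_{\mathcal J}\lambda_k\ge C\sqrt{\log n}$ for large $n$, then almost surely $\hat f=\tilde f$ for all large $n$, under either criterion.*

*ii) For each $\varepsilon>0$, there is a $c>0$ with the following property. Fix $k$, and let the nonrandom set $E_n\subset\mathcal J$ contain at least $n^\varepsilon$ disjoint cubes of side $h$ on which $\lambda_k\le c\sqrt{\log n}$. Then, with probability tending to one, every $g\in C^d$ satisfying the constraints has*

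$$\sup_{E_n}|g-\tilde f|\ge c\sigma_n\sqrt{\log n}.$$

In the situation of part ii), the order of the band (3.2) cannot be reduced by any method.

### 3.3 Contact on a Hyperplane

**Assumption A2.** Let $\mathcal X_0=\{x\in\mathcal J:x_1=x_0\}$ meet the interior of $\mathcal J$. Each $\mathcal D_kf$ is continuous near $\mathcal J$, positive on $\mathcal J\setminus\mathcal X_0$, and twice continuously differentiable near $\mathcal X_0$. On $\mathcal X_0$, it vanishes together with its gradient, and $b_k=\frac12\partial_1^2\mathcal D_kf>0$.

DPR ask for a nonsingular Hessian on $\mathcal X_0$. For $r=1$, this is the condition $b_k>0$. For $r\ge2$ it cannot hold, because a gradient that vanishes along $\mathcal X_0$ forces the Hessian to have rank at most one. We therefore require nondegeneracy in the normal direction only. Section 5.4 shows that A2, together with A1 i)–iii), implies A1 iv).

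**Theorem 3** (Hyperplane Contact)**.** *Suppose that A1 i)–iii) and A2 hold, with $\gamma=1/(3r+2d)$.*

*i) If $r\ge3$, then almost surely $\hat f=\tilde f$ for all large $n$, under either criterion.*

*ii) Let $r=2$, use $D_{L_2}$, and put $\kappa=\max(1/2,\,1/4+1/\beta)$. Almost surely, for all large $n$,*

$$\sup_{\mathcal J}|\hat f-\tilde f|\le Ch^{d+2}(\log n)^\kappa.$$

*Moreover, $\hat f(x)=(1+\Theta)\tilde f(x)$ whenever $|x_1-x_0|>Ch(\log n)^{\kappa/2}$, where $\Theta$ does not depend on $x$ and $0\le\Theta\le Ch^{2d+5}(\log n)^\kappa$.*

*iii) Let $r\le2$. For some $c>0$, with probability tending to one, every $g\in C^d$ satisfying the constraints has*

$$\sup\big\{|g(x)-\tilde f(x)|:x\in\mathcal J,\ |x_1-x_0|\ge ch^{r/2}(\log n)^{1/4}\big\}\ge ch^{d+r}\sqrt{\log n}.$$

Parts i) and ii) hold for every $\beta>0$. When $\beta\ge4$, parts ii) and iii) give the exact order $h^{d+2}\sqrt{\log n}$.

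For $r=1$, part iii) contradicts parts ii) and iii) of DPR's Theorem 2. An example is monotonicity on $[-1/2,1/2]$, with $f(x)=1/2+x^3/4$ on $[-1,1]$. Their argument applies the pointwise order of the noise throughout a region that contains a diverging number of bandwidths.

Theorem 1 supplies the corresponding integrated rates. Let $\omega_n=(nh^{r+2d})^{-1/4}$. Let $b$ have $k$th entry $b_k$ if $d_k=d$, and $\infty$ otherwise.

**Corollary 2** (Integrated Rates)**.** *Suppose that A1 i)–iii) and A2 hold and $\rho_n^2=o(\omega_n)$, and use $D_{CM}$.*

*i) If $1/(r+2d+4)<\gamma<1/(r+2d)$, then*

$$\frac{nh^r}{\omega_n}D_{CM}(\hat p)\xrightarrow{p}\int_{\mathcal X_0}\int_{\mathbb R}f(x)\Psi\Big(\frac{b(x)s^2}{\sqrt{f(x)}}\Big)ds\,dx\in(0,\infty).$$

*The outer integral is $(r-1)$-dimensional, and is evaluation at $x_0$ when $r=1$.*

*ii) If $\gamma=1/(r+2d+4)$ and $r\ge2$, the left-hand side is bounded, and bounded away from zero, in probability.*

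At the bandwidth of DPR, the condition on $\rho_n$ holds if $\beta\ge r$. Then $D_{CM}(\hat p)$ has exact order $h^{2d+5/2}$ for $r=1$ and $h^{2d+5}$ for $r=2$.

## 4 Conclusion

For smooth kernels and slowly varying slack, a single function of the standardized slack governs the cost of imposing derivative constraints by reweighting. This description covers both flat regions and contact on a hyperplane. We have also improved the uniform bounds of DPR for $r\ge3$, and for $r=2$ under the $L_2$ weight criterion, and have shown that they fail for $r=1$.

We do not know whether the Cramér–von Mises estimator satisfies (3.2) automatically when $r\le2$. Constraints on the log-density, and a central limit theorem to accompany (3.1), are other natural directions.

## 5 Technical Appendix

Lemma 1 controls the noise, and Lemma 2 cancels it on a chosen cell by reweighting. Lemma 3 analyzes the Gaussian problem, and Lemma 4 transfers that analysis to the sample. Lemma 5 gives the lower bounds.

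Several devices are borrowed. Bounding the optimum by explicit feasible weights follows Hall and Huang (2001). The moment matching in Lemma 2 is calibration in the sense of Deville and Särndal (1992). Monotone limits of problems on cubes come from stochastic homogenization (Dal Maso and Modica 1986). The exponential weight in Section 5.4 adapts a standard localization method for elliptic equations (Agmon 1982).

Besides Bernstein's inequality, we use three standard facts.

(F1) If a centered Gaussian element of a Hilbert space has a covariance operator of norm at most one, then any $L$-Lipschitz function $U$ of it satisfies $Ee^{U-EU}\le e^{L^2/2}$. This follows from Boucheron, Lugosi, and Massart (2013, Theorem 5.5) by finite-dimensional approximation.

(F2) For a standardized sum of $n$ i.i.d. vectors in a fixed dimension, the normal approximation error over convex sets is at most $Cn^{-1/2}$ times the standardized third absolute moment (Bentkus 2003).

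(F3) If $g\not\equiv0$ is real analytic on $\mathbb R^r$ and $E$ is compact, then $\{|g|\le s\}\cap E$ has volume at most $Cs^c$, for some $c>0$. Indeed, by Weierstrass preparation, $g$ is locally, after a rotation, a nonvanishing factor times a monic polynomial in one variable.

### 5.1 Preliminary Lemmas

We work in the variable $y=x/h$. Put $J=\mathcal J/h$ and $Y_i=X_i/h$, and write $\lambda_k(y)$ for $\lambda_k(hy)$. Define

$$\nu=\sigma_n^2\sum_i\delta_{Y_i},\qquad\nu_0(dy)=f(hy)dy,\qquad\xi=(\nu-\nu_0)/\sigma_n,\qquad Z_n=K*\xi,$$

so that $(\tilde f-f_h)(hy)=\sigma_nZ_n(y)$. If $p_i=n^{-1}\{1+\sigma_na(Y_i)\}$ and $u=K*(a\nu)$, then

$$\hat f(hy|p)=\tilde f(hy)+\sigma_nu(y),\qquad\sum_ip_i=1+\sigma_nh^r\int u.\tag{5.1}$$

With $L_k=\sum_{\mathbf s}\alpha_{\mathbf s,k}h^{d_k-|\mathbf s|}\partial^{\mathbf s}$, the constraints become

$$L_k(Z_n+u)\ge-\lambda_k\quad\text{on }J.\tag{5.2}$$

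The coefficients of $L_k-P_k$ are $O(h)$. A star on an operator denotes its formal adjoint.

A *cell* $I$ is a half-open unit lattice cube, and $E^+$ is the closure of $E+[-1,1]^r$. Fix a compact rectangle $\mathcal J'$, containing $\mathcal J$ in its interior, on which $f$ is continuous and positive. The $O(h^{-r})$ cells in $\mathcal J'/h$ are called *regular*. Put

$$Z_I=K*(1_I\xi),\qquad S_I=\|Z_I\|_{C^d},\qquad\underline\lambda_I=\min_k\inf_{I^+}\lambda_k.$$

Then $Z_n=\sum_IZ_I$, and $Z_I$ is supported in $I^+$. These supports have bounded overlap. Hence there is a $c_*>0$ such that

$$\Big|L_k\sum_{I\in\mathcal U}Z_I\Big|\le\lambda_k\text{ on }J\quad\text{whenever }S_I\le c_*\underline\lambda_I\text{ for all }I\in\mathcal U.\tag{5.3}$$

Throughout, $n$ is large, and "with high probability" means with probability $1-O(n^{-2})$. Bernstein's inequality gives

$$P\{|\xi(\psi)|>C(\|\psi\|_2\sqrt s+\sigma_n\|\psi\|_\infty s)\}\le2e^{-s}.\tag{5.4}$$

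**Lemma 1.** *Let $\psi_y$, with $y$ in a cube of side 3, be nonrandom functions supported in a common set of volume $v$. Suppose that $\|\psi_y\|_\infty\le1$ and $\|\psi_y-\psi_{y'}\|_\infty\le H|y-y'|^{\beta\wedge1}$, where $H\ge2$. Then, for $s\ge\log H$,*

$$P\Big\{\sup_y|\xi(\psi_y)|>C(\sqrt{vs}+\sigma_ns)\Big\}\le e^{-s}.$$

*The same holds for white noise, with $\sigma_n$ replaced by zero.*

*Proof.* For $j\ge0$, take a net of mesh $(2^jH)^{-1/(\beta\wedge1)}$. Its log-cardinality is at most $C(j+\log H)$, and links between successive nets have supremum norm at most $C2^{-j}$. Apply (5.4), or the Gaussian tail bound, at level $C(s+j)$ to the first net and to all links. Then sum over $j$. □

In particular, each fixed exponential moment of $S_I$ is bounded uniformly in $I$ and in large $n$. Consequently,

$$ES_I^2\le C,\qquad E\big[S_I^21\{S_I>c_*t\}\big]\le Ce^{-2t}\quad(t\ge0).\tag{5.5}$$

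Also, with high probability,

$$S_I\le C\sqrt{\log n}\quad\text{and}\quad\nu(I)\le C\quad\text{for all regular }I.\tag{5.6}$$

**Lemma 2.** *Let $\varphi$ be nonrandom and bounded uniformly in $n$. Divide each cell into cubes of side $\delta$, where $\delta^{-1}$ is an integer and $\delta^r\ge\sigma_n$. Let $\mathcal P_I$ consist of the functions on $I$ that are polynomials of degree less than $\beta$ on each small cube. With high probability, every regular cell has an $a_I\in\mathcal P_I$ such that*

$$\|a_I\|_\infty\le C\delta^{-r/2}\sqrt{\log n},\qquad\int a_I^2d\nu\le2\sum_\pi\xi(\varphi\pi)^2,$$

$$\|K*(\varphi1_I\xi+a_I\nu)\|_{C^d}\le C\delta^\beta\big(\sqrt{\log n}+\sigma_n\delta^{-r}\log n\big).$$

*Here $\pi$ runs through an $L^2(\nu_0)$-orthonormal basis of $\mathcal P_I$, and $C$ does not depend on $\delta$.*

*Proof.* Choose each basis function supported in one small cube, so that $\|\pi\|_\infty\le C\delta^{-r/2}$. By (5.4) and a union bound, with high probability,

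$$|\xi(\varphi\pi)|\le C\sqrt{\log n},\qquad\sigma_n|\xi(\pi\pi')|\le C\sigma_n\delta^{-r/2}\sqrt{\log n}=o(1).$$

The Gram matrix in $L^2(\nu)$ is block diagonal with blocks of fixed size, so it is within $o(1)$ of the identity. Define $a_I$ by $\int\pi a_I\,d\nu=-\xi(\varphi\pi)$ for all $\pi$. Its coefficients are $O(\sqrt{\log n})$, and the first two bounds follow.

For $|\mathbf s|\le d$, let $\psi_y=1_I\,(\partial^{\mathbf s}K)(y-\cdot)$. Let $\psi_y^\perp$ be its residual after $L^2(\nu_0)$-projection onto $\mathcal P_I$. This projection is bounded in supremum norm, so Taylor's theorem gives $\|\psi_y^\perp\|_\infty\le C\delta^\beta$. The definition of $a_I$ and orthogonality give

$$\xi(\varphi\psi_y)+\int\psi_ya_I\,d\nu=\xi(\varphi\psi_y^\perp)+\sigma_n\xi(\psi_y^\perp a_I).$$

By Lemma 1 with $H\le n^C$, both $\xi(\varphi\psi_y^\perp)$ and $\xi(\psi_y^\perp\pi)$ are $O(\delta^\beta\sqrt{\log n})$ with high probability, uniformly in $y$, $\pi$, and $I$. Expanding $a_I$ in its $O(\delta^{-r})$ basis functions completes the proof. □

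Write $\Psi_\theta(t)=\theta^2\Psi(t/\theta)$, where $\theta$ ranges over the compact interval $\sqrt{f(\mathcal J')}$. Let $\mathcal A_\ell$ be the set of continuous functions supported in $[1,\ell-1]^r$. For $\mathcal A\subset\mathcal A_\ell$ and $\zeta\ge0$, define

$$G_{\mathcal A,\zeta}(t,z)=\inf\|K*a-z\|^2_{L^2(Q_\ell)}.$$

The infimum is over $a=0$ and those $a\in\mathcal A$ for which $\inf P_k(K*a)>\zeta-t_k$ for all $k$.

**Lemma 3.**

*i) The function $\Psi$ is continuous on $[0,\infty]^T$, and $\Psi(t)\le C\exp(-c\min_kt_k^2)$. It is positive if $\min_kt_k<\infty$, and equals $\|K\|_2^2$ if $\min_kt_k=0$.*

*ii) For each $\eta>0$, there are $\ell\ge1/\eta$, a finite set $\mathcal A\subset\mathcal A_\ell$, and $\zeta>0$ such that, for all $\theta$ and $t$,*

$$\Psi_\theta(t)-\eta\le\ell^{-r}EF_\ell(t,\theta Z)\le\ell^{-r}EG_{\mathcal A,\zeta}(t,\theta Z)\le\Psi_\theta(t)+\eta.$$

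*Proof.* *Step 1: a feasible field on the whole space.* Fix $t$. We construct a random field $v$ such that, for almost every $y$ and every Schwartz function $\phi$,

$$Ev(y)=0,\qquad E\{v(y)-Z(y)\}^2\le\Psi(t),\qquad Ee^{\langle v,\phi\rangle}\le e^{\|\phi\|_2^2/2},\tag{5.7}$$

$$\langle v,P_k^*\phi\rangle\ge-t_k\int\phi\quad\text{a.s., if }\phi\ge0\text{ and }t_k<\infty.\tag{5.8}$$

It suffices to consider $\phi\in C_c^\infty$. The general case follows by truncation, because $\{E\langle v,\phi\rangle^2\}^{1/2}\le C\|\phi\|_1$.

For dyadic $R$ and $z\in Q_R$, tile the space by the cubes $z+Rj+Q_R$, $j\in\mathbb Z^r$. Let $w^z$ equal, on each tile, the minimizer in the translated problem $F_R(t,Z)$. Set $v_R=R^{-r}\int_{Q_R}w^zdz$. By stationarity, $Ev_R(y)$ is constant. By Jensen's inequality, $E\{v_R(y)-Z(y)\}^2\le\Psi(t)$.

Projection onto a closed convex set is 1-Lipschitz. Also, the covariance operator of $Z$ on any bounded set has norm at most $\|K\|_1^2=1$. Thus (F1) applies to $\langle w^z,\phi\rangle$, with $L=\|\phi\|_2$. Another use of Jensen's inequality shows that $v_R-Ev_R$ satisfies (5.7).

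The fields satisfying (5.7) form a bounded convex subset of $L^2(P\otimes e^{-|y|}dy)$, which is closed by Fatou's lemma. Let $v$ be a weak subsequential limit of $v_R-Ev_R$. For all but a fraction $O(1/R)$ of the shifts $z$, the support of $\phi$ lies inside one tile. By Cauchy–Schwarz, $v_R$ therefore satisfies (5.8) up to an error of mean square $O(1/R)$. Subtracting a constant has no effect, since $d_k\ge1$. Weak limits preserve nonnegativity, so $v$ satisfies (5.8).

*Step 2: zero slack.* Suppose that $t_k=0$. For $\phi\ge0$, the variable $\langle v,P_k^*\phi\rangle$ is nonnegative with mean zero, and so it vanishes. By linearity, it vanishes for all $\phi\in C_c^\infty$. The set $P_k^*C_c^\infty$ is dense in $L^2$, because the symbol of $P_k$ is nonzero almost everywhere. Since (5.7) implies $E\langle v,\phi\rangle^2\le\|\phi\|_2^2$, we obtain $v=0$. Hence $\Psi(t)=\|K\|_2^2$.

*Step 3: deconvolution and cutoff.* Suppose that every $t_k>0$, and fix $\eta\in(0,1)$. Let $\mathcal F$ denote the Fourier transform. Choose an even Schwartz probability density $\phi$ such that $\mathcal F\phi$ has compact support and $\|\phi*K-K\|_2\le\eta$. Then $v_1=\phi*v$ satisfies

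$$P_kv_1\ge-t_k,\qquad E\{v_1(y)-Z(y)\}^2\le\{\Psi(t)^{1/2}+\eta\}^2.$$

For $0<s<1$, define Schwartz functions by

$$\mathcal Fg_s=\frac{\mathcal F\phi\,\mathcal FK}{(\mathcal FK)^2+s^2},\qquad\Delta_s=K*g_s-\phi.$$

The function $\mathcal FK$ is real and analytic, and $\mathcal F\Delta_s=-s^2\mathcal F\phi/\{(\mathcal FK)^2+s^2\}$. Split the frequencies according to whether $|\mathcal FK|\le s^{1/2}$, and use (F3). This gives the Sobolev bounds

$$\|g_s\|_{H^r}\le C/s,\qquad\|\Delta_s\|_{H^{r+d}}\le Cs^c.$$

For any Schwartz function $\psi$,

$$E\sup_{Q_\ell}|\psi*v|^2\le C\|\psi\|_{H^r}^2\log\ell.\tag{5.9}$$

Indeed, Sobolev's inequality, (5.7), and Jensen's inequality show that $E\exp\{\sup_I|\psi*v|^2/(C\|\psi\|_{H^r}^2)\}\le2$ for each cell $I$. A union bound over the $\ell^r$ cells gives (5.9).

Take $s=\ell^{-1/4}$. Let $\chi$ be an $\ell^{-1/2}$-Lipschitz function with values in $[0,1]$, supported in $[1,\ell-1]^r$, and equal to one at distance more than $1+\ell^{1/2}$ from $Q_\ell^c$. Put $a=\chi\,(g_s*v)$. For $|\mathbf s|\le d$,

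$$\partial^{\mathbf s}(K*a)(y)-\chi(y)\partial^{\mathbf s}v_1(y)=\chi(y)(\partial^{\mathbf s}\Delta_s*v)(y)+\int(\partial^{\mathbf s}K)(y-z)\{\chi(z)-\chi(y)\}(g_s*v)(z)dz.$$

By (5.9), the supremum of the right-hand side has mean square $O(\ell^{-c}\log\ell)$, for some $c>0$.

With probability tending to one as $\ell\to\infty$, the function $(1-\eta)a$ is therefore admissible in $G_{\mathcal A_\ell,0}(t,Z)$. On the exceptional event, use zero instead. By Cauchy–Schwarz, this has expected cost $o(\ell^r)$. The set where $\chi\ne1$ occupies a fraction $O(\ell^{-1/2})$ of $Q_\ell$. Letting $\ell\to\infty$ and then $\eta\to0$, and using $G_{\mathcal A_\ell,0}\ge F_\ell$, we obtain

$$\ell^{-r}EG_{\mathcal A_\ell,0}(t,Z)\to\Psi(t).\tag{5.10}$$

If some $t_k=0$, only $a=0$ is admissible, and (5.10) follows from Step 2.

*Step 4: uniformity.* By weak compactness of the minimizers and Fatou's lemma, $EF_\ell(t,Z)$ is lower semicontinuous in $t$. The left-hand side of (5.10) is upper semicontinuous, because admissibility is defined by strict inequalities and $G\le\|Z\|_{L^2(Q_\ell)}^2$. It is also nonincreasing in dyadic $\ell$, because admissible functions on subcubes can be added. Thus $\Psi$ is both lower and upper semicontinuous. Dini's theorem for semicontinuous functions makes (2.2) and (5.10) uniform on the compact set $[0,\infty]^T$.

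Fix a large $\ell$ and a sequence $a_1,a_2,\ldots$ that is dense in $\mathcal A_\ell$ in supremum norm. The functions $EG_{\{a_1,\ldots,a_m\},1/m}(t,\theta Z)$ are upper semicontinuous in $(\theta,t)$. They decrease to $\theta^2EG_{\mathcal A_\ell,0}(t/\theta,Z)$, which is less than the continuous function $\ell^r\{\Psi_\theta(t)+\eta\}$. By compactness, a single $m$ works for all $(\theta,t)$. This proves ii).

*Step 5: remaining bounds.* Decompose $Z$ into the contributions of the cells, and retain those with $C^d$ norm at most $c\min_kt_k$. For small $c$ their sum is feasible, and Lemma 1 gives $\Psi(t)\le C\exp(-c'\min_kt_k^2)$.

Finally, let $t_k<\infty$, and let $\phi\in C_c^\infty(Q_4)$ be a probability density. Then

$$F_4(t,Z)^{1/2}\ge(-\langle Z,P_k^*\phi\rangle-t_k)_+/\|P_k^*\phi\|_2.$$

The normal variable $\langle Z,P_k^*\phi\rangle$ has variance $\|K*P_k^*\phi\|_2^2>0$. Hence $\Psi(t)>0$. □

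Tile the space by *boxes* $B$, the translates of $[0,\ell)^r$ by $\ell\mathbb Z^r$. Let $z_B$ be the restriction of $Z_n$ to $B$, translated to $Q_\ell$. Let $\theta_B^2$ be the value of $f(h\,\cdot)$ at the corner of $B$.

**Lemma 4.** *Fix $\ell$, and take $m_n$ nonrandom boxes within a bounded distance of $J$. Let $\Phi_B\ge0$ be nonrandom functionals on $L^2(Q_\ell)$, possibly depending on $n$, such that $\Phi_B(0)=0$ and $\Phi_B^{1/2}$ is 1-Lipschitz. Then*

$$\sum_B\{\Phi_B(z_B)-E\Phi_B(\theta_BZ)\}=O_p(\sqrt{m_n})+o_p(m_n).$$

*Proof.* Consider any sequence of pairs $B,B'$ with disjoint $B^+$ and $B'^+$. Pass to a subsequence along which $(\theta_B,\theta_{B'})\to(\theta,\theta')$. Lindeberg's theorem shows that linear functionals of $(z_B,z_{B'})$ converge in law to those of $(\theta Z,\theta'Z')$, where $Z'$ is an independent copy of $Z$.

By Lemma 1, all moments of $\|z_B\|_{H^1}$ are bounded. Rellich's theorem then gives tightness in $L^2$. By Skorokhod representation and uniform integrability, the convergence can be realized in fourth mean.

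Now $|\Phi_B(z)-\Phi_B(z')|\le\|z-z'\|(\|z\|+\|z'\|)$. Since the sequence was arbitrary, the covariances of the summands for separated boxes tend to zero uniformly. The same argument for a single box shows that their means tend to zero uniformly. Only $O(m_n)$ pairs are not separated, so Chebyshev's inequality gives the result. □

**Lemma 5.** *There are $c,C>0$ with the following property. Suppose that $\lambda_k\le s$ on $N\to\infty$ nonrandom disjoint unit cubes in $J$, where $1\le s\le c\sqrt{\log N}$. Then, with probability tending to one, at least $Ne^{-Cs^2}$ of these cubes $I$ satisfy $\|u\|_{L^2(I)}\ge cs$ for every $u$ obeying (5.2).*

*Proof.* Let $\phi_I$ be the translate of a fixed smooth probability density supported inside $I$. Put $\tau_I=\langle Z_n,L_k^*\phi_I\rangle=\xi(K*L_k^*\phi_I)$. If $\tau_I\le-2s$, then (5.2) gives $\langle u,L_k^*\phi_I\rangle\ge s$, and hence $\|u\|_{L^2(I)}\ge cs$.

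The variances of the $\tau_I$ are bounded above and away from zero, and their Lyapunov ratios are $O(\sigma_n)$. When $I^+$ and $I'^+$ are disjoint, the covariance is $O(h^r)$. By (F2), for a suitable $C$,

$$P(\tau_I\le-2s)\ge3e^{-Cs^2}-O(\sigma_n),$$

and the number of these events that occur has variance $O\{N+N^2(\sigma_n+h^r)\}$. Since $N=O(n)$, a small $c$ ensures that $N^{-1}+\sigma_n+h^r=o(e^{-2Cs^2})$. Apply Chebyshev's inequality. □

### 5.2 Proof of Theorem 1

We begin with part ii). Let $A_n$ be the integral in (3.1). Lemma 3 gives $A_n\le CV_n$. Fix $M>1$ and $\eta>0$, and take $\ell$, $\mathcal A$, and $\zeta$ from Lemma 3. Write $G=G_{\mathcal A,\zeta}$ and $\varepsilon=e^{-M}+e^M\eta$. Constants $C$ do not depend on these choices, and $\varepsilon$ can be made arbitrarily small.

*Step 1: critical boxes.* Let $\underline t_B$ and $\overline t_B$ be the componentwise infimum and supremum of $\lambda$ on $B^+$. Call $B$ *critical* if some entry of $\underline t_B$ is at most $M$. Let $m_n$ be the number of critical boxes.

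The oscillation of a function on $B^+$ is at most the sum of its oscillations on the closed cells composing $B^+$. Therefore

$$h^r\sum_k\sum_{\text{all }B}\operatorname{osc}(e^{-\lambda_k};B^+)\le CW_n,\qquad h^r\sum_Ie^{-\underline\lambda_I}\le C(V_n+W_n).\tag{5.11}$$

It follows that $h^r\ell^rm_n\le e^M(V_n+C\ell^rW_n)\le2e^MV_n$. If $m_n\ge1$, some $e^{-\lambda_k}$ varies by at least $e^{-M}$, and so $h^r\le Ce^MW_n$. Thus $h^r\sqrt{m_n}=o(V_n)$. The error in Lemma 4, multiplied by $h^r$, is consequently $o_p(V_n)$.

From now on, sums over $B$ run over critical boxes. For either choice $t_B=\underline t_B$ or $t_B=\overline t_B$,

$$\Big|h^r\ell^r\sum_B\Psi_{\theta_B}(t_B)-A_n\Big|\le\{Ce^{-M}+o(1)\}V_n.\tag{5.12}$$

To see this, note that off the critical boxes the integrand of $A_n$ is at most $Ce^{-M}\sum_ke^{-\lambda_k}$. On them, use the continuity of $f$, (5.11), and the bound

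$$|\Psi_\theta(t)-\Psi_\theta(t')|\le\eta'+C_{\eta'}\sum_k|e^{-t_k}-e^{-t'_k}|,$$

which holds for every $\eta'>0$ by uniform continuity.

*Step 2: lower bound.* Define $F_{\ell,n}$ like $F_\ell$, with $L_k$ in place of $P_k$. The function $w=(f^\circ-f_h)(h\,\cdot)/\sigma_n$ satisfies $L_kw\ge-\overline t_{B,k}$ inside each box. Hence

$$nh^r\|f^\circ-\tilde f\|_2^2\ge h^r\sum_BF_{\ell,n}(\overline t_B,z_B).$$

If $(\theta_n,t_n)\to(\theta,t)$, any weak limit of the minimizers for $F_{\ell,n}(t_n,\theta_nZ)$ is feasible for $F_\ell(t,\theta Z)$, because $L_k^*\phi\to P_k^*\phi$ for every test function $\phi$. Fatou's lemma, compactness, and Lemma 3 then give

$$\ell^{-r}EF_{\ell,n}(t,\theta Z)\ge\Psi_\theta(t)-2\eta$$

for all $(\theta,t)$ and all large $n$. Apply Lemma 4 and (5.12), and let $\varepsilon\to0$. This gives

$$nh^r\|f^\circ-\tilde f\|_2^2\ge A_n-o_p(V_n).\tag{5.13}$$

*Step 3: a target correction.* Call a cell *canceled* if it lies in $B^+$ for some critical $B$, or if $S_I>c_*\underline\lambda_I$. All canceled cells are regular. Let $a_B$ attain $G(\underline t_B,z_B)$, and translate it to $B$. Put

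$$u_0=-\sum_{I\text{ canceled}}Z_I+\sum_BK*a_B.$$

On a critical box, $Z_n+u_0=K*a_B$. Elsewhere, $Z_n+u_0$ is the sum of the uncanceled $Z_I$, which satisfies the constraints by (5.3). Thus

$$h^r\|u_0\|_2^2=h^r\sum_BG(\underline t_B,z_B)+U_n,$$

where $U_n$ is the contribution from outside the critical boxes.

Two kinds of cell contribute to $U_n$. At most $Cm_n\ell^{r-1}$ cells adjoin the boundaries of critical boxes. The others have $\underline\lambda_I>M$ and $S_I>c_*\underline\lambda_I$. By (5.5) and (5.11), $EU_n\le C\varepsilon V_n$. Lemmas 3 and 4 and (5.12) now give

$$h^r\|u_0\|_2^2\le A_n+C\varepsilon V_n+U_n+o_p(V_n).\tag{5.14}$$

We also need to control the total mass. Let $\mu_B$ be the average of $u_0$ on $B$. The function $K*a_B-\mu_B$ is feasible for $F_\ell(\underline t_B,z_B)$, so

$$\ell^r\mu_B^2\le G(\underline t_B,z_B)-F_\ell(\underline t_B,z_B).$$

The support of $u_0$ has volume $O(h^{-r})$. Cauchy–Schwarz and Lemmas 3 and 4 therefore give

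$$\Big(h^r\int u_0\Big)^2\le C(\varepsilon V_n+U_n)+o_p(V_n).\tag{5.15}$$

*Step 4: realization by weights.* Apply Lemma 2 with $\delta^{-1}=\lfloor\sigma_n^{-1/r}\rfloor$, so that its last bound is $O(h^d\rho_n)$. Let $a_I$ correspond to $\varphi=1$, and let $a_I'$ correspond to $\varphi=(q/f)(h\,\cdot)$. Put

$$a^q=\sum_{I\text{ regular}}\{(q/f)(h\,\cdot)1_I+\sigma_na_I'\}.$$

With high probability, $K*(a^q\nu)$ is bounded and has support of volume $O(h^{-r})$. On $J$, it differs from $K*q(h\,\cdot)$ by $O(\sigma_nh^d\rho_n)$ in $C^d$. Hence $L_kK*(a^q\nu)\ge h^d/2$ on $J$. Define

$$a=\sum_{I\text{ canceled}}a_I+\sum_B\frac{a_B}{f(h\,\cdot)}+C_1\rho_na^q.$$

Then

$$u=K*(a\nu)=u_0+E_1+E_2+C_1\rho_nK*(a^q\nu),$$

where $\|E_1\|_{C^d}\le Ch^d\rho_n$ and $E_2=\sigma_n\sum_BK*\{a_B\xi/f(h\,\cdot)\}$.

Since $\mathcal A$ is finite, Lemma 1 and a union bound give $\|E_2\|_{C^d}=o(1)$ with high probability. The term $E_2$ is supported in the closures of the boxes with $a_B\ne0$. On these boxes, the margin $\zeta$ absorbs both $L_kE_2$ and $(L_k-P_k)K*a_B$. For large $C_1$, the last term of $u$ absorbs $L_kE_1$. Thus (5.2) holds with high probability. On the same event,

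$$h^r\|u-u_0\|_2^2\le C\rho_n^2+o(1)h^r\ell^rm_n=o(V_n).\tag{5.16}$$

*Step 5: normalization.* Since $\sigma_n\|a\|_\infty=o(1)$, the weights in (5.1) are positive. Dividing by their sum preserves (2.1), and gives a feasible probability vector $p^*$. With $\bar u=h^r\int u$,

$$\hat f(hy|p^*)-\tilde f(hy)=\sigma_n\frac{u(y)-\bar u\tilde f(hy)}{1+\sigma_n\bar u}.\tag{5.17}$$

By (5.14)–(5.17),

$$\{nh^rD_{CM}(p^*)\}^{1/2}\le A_n^{1/2}+C(1+\|\tilde f\|_2)(\varepsilon V_n+U_n)^{1/2}+o_p(V_n^{1/2}).$$

Here $E\|\tilde f\|_2^2\le C$ and $EU_n\le C\varepsilon V_n$. Since $D_{CM}(\hat p)\le D_{CM}(p^*)$ and $\varepsilon$ is arbitrary, Markov's inequality gives $nh^rD_{CM}(\hat p)\le A_n+o_p(V_n)$.

The function $\hat f$ belongs to the cone defining $f^\circ$, so

$$0\le\|\hat f-f^\circ\|_2^2\le D_{CM}(\hat p)-\|f^\circ-\tilde f\|_2^2.$$

Together with (5.13), this proves ii).

For i), repeat Steps 3–5 with no box designated critical. By (5.5) and (5.11), $Eh^r\|u_0\|_2^2\le C(V_n+W_n)$. Also, $h^r\|u-u_0\|_2^2\le C\rho_n^2$ and $\bar u^2\le Ch^r\|u\|_2^2$. Feasibility and the stated bound follow from (5.17).

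For iii), both constructions have positive weights. By (5.6), they also satisfy $\sup_J|u|\le C\sqrt{\log n}+O(1)$ and $\sup_{\mathcal J}\tilde f\le C$, where $C$ is free of $M$ and $\eta$. Since $\bar u=O_p(1)$, (5.17) shows that $p^*$ obeys (3.2) with probability tending to one. The upper bounds therefore persist, and the lower bound is unaffected. □

### 5.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Since $h^{d_k}/\sigma_n\to\infty$, we have $e^{-\lambda_k}\to1_{\mathcal C_k}$ locally uniformly off the null set $\partial\mathcal J\cup\partial\mathcal C_k$. Thus $W_n\to0$ and $V_n\to\sum_k|\mathcal C_k|$. If $\pi_0=0$, both claims follow from Theorem 1 i).

Otherwise, Theorem 1 ii) applies, and $A_n\to\pi_0\|K\|_2^2$ by Lemma 3. This gives the first claim, and the same limit for $nh^r\|f^\circ-\tilde f\|_2^2$.

Let $g=\tilde f+\sigma_nu_0(\cdot/h)$, where $u_0$ is constructed with no critical boxes. By (5.3), $g$ satisfies the constraints. At an interior point of some $\mathcal C_k$, we have $g=f_h$ for large $n$. At a point outside $\mathcal C$, (5.5) gives $E(g-\tilde f)^2=o(\sigma_n^2)$. Dominated convergence yields $E\|g-f^*\|_2^2=o(\sigma_n^2)$. Moreover,

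$$E\|f^*-\tilde f\|_2^2=\int_{\mathcal C}\operatorname{Var}\tilde f=\{\pi_0\|K\|_2^2+o(1)\}\sigma_n^2.$$

The projection inequality and Fatou's lemma now give

$$E\|g-f^\circ\|_2^2\le E\|g-\tilde f\|_2^2-E\|f^\circ-\tilde f\|_2^2=o(\sigma_n^2).$$

Since $\|\hat f-f^\circ\|_2=o_p(\sigma_n)$, the second claim follows. □

*Proof of Theorem 2.* By (5.6), $|L_kZ_n|\le C\sqrt{\log n}$ on $J$ with high probability. Under the condition of part i), $u=0$ then satisfies (5.2), and the Borel–Cantelli lemma applies. Part ii) follows from Lemma 5, with $u=(g-\tilde f)(h\,\cdot)/\sigma_n$ and $s$ a small multiple of $\sqrt{\log n}$. □

### 5.4 Proofs of Theorem 3 and Corollary 2

Take $x_0=0$, and let $\mu_2=\int y_1^2K(y)dy>0$. On $\mathcal X_0$, only the $(1,1)$ entry of the Hessian of $\mathcal D_kf$ is nonzero. Taylor's theorem therefore gives

$$\mathcal D_kf_h(x)=\{b_k(0,x_2,\ldots,x_r)+o(1)\}(x_1^2+\mu_2h^2),\tag{5.18}$$

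uniformly for $x\in\mathcal J$ as $|x_1|+h\to0$. Positivity away from $\mathcal X_0$ then yields

$$\lambda_k(x)\asymp h^{d_k-d}(x_1^2+h^2)/\omega_n^2\quad\text{on }\mathcal J.\tag{5.19}$$

In particular, A1 iv) holds, with $q$ a multiple of $f_{h_0}$ for a small fixed $h_0$.

*Proof of Theorem 3.* At this bandwidth, $\sigma_n\asymp h^{d+r}$ and $\omega_n\asymp h^{r/2}$.

*Part i).* By (5.19), $\lambda_k\ge ch^{2-r}$. Apply Theorem 2 i).

*Part ii).* Put $t_n=(\log n)^\kappa$. By (5.19), $\lambda_k(y)\ge c_0(1+y_1^2)$ on $J$. All of the following bounds hold with high probability, and hence eventually almost surely.

We first construct strictly feasible weights. Apply Lemma 2 with $\varphi=1$ and $\delta^{-1}=\lceil C_2(\log n)^{1/(2\beta)}\rceil$. Let $a^0$ be the sum of the $a_I$ over the regular cells that meet the strip $|y_1|\le C_2(\log n)^{1/4}$. For large $C_2$,

$$L_k\{Z_n+K*(a^0\nu)\}+\lambda_k\ge c_0/2\quad\text{on }J.\tag{5.20}$$

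Indeed, the residuals of the canceled cells contribute at most $CC_2^{-\beta}\le c_0/4$. The other cells act only where $\lambda_k\ge cC_2^2\sqrt{\log n}$. By (5.6), they contribute at most $\lambda_k/4$.

Cut the canceled cells into blocks of length $\lceil t_n\rceil$ in the $y_2$ direction. On each block, the piecewise polynomials form a space of dimension at most

$$Ct_n(\log n)^{1/4+1/\beta}\le Ct_n^2.$$

Its $L^2(\nu_0)$ unit sphere has a $1/2$-net with at most $e^{Ct_n^2}$ elements, each bounded by $C/\delta$. Apply (5.4) to this net, at a level equal to a large multiple of $t_n^2\ge\log n$. This gives $\sum_\pi\xi(\pi)^2\le Ct_n^2$ for an orthonormal basis of each block. By Lemma 2,

$$\int_{\text{block}}(a^0)^2d\nu\le Ct_n^2\quad\text{for every block}.\tag{5.21}$$

Let $\bar a$ minimize $\int a^2d\nu$ subject to (5.2), for now without the sum constraint. Put $\Gamma=\max_I\|\bar a1_I\|_{L^2(\nu)}$, and choose $y_*$ in a maximizing cell. Define

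$$R=C_3(\Gamma+t_n),\qquad\chi(y)=e^{-|y-y_*|/R},\qquad a=\bar a+\chi(a^0-\bar a).$$

Write $\Lambda_k[a]=L_k\{Z_n+K*(a\nu)\}+\lambda_k$. For $y\in J$,

$$\Lambda_k[a](y)=\{1-\chi(y)\}\Lambda_k[\bar a](y)+\chi(y)\Lambda_k[a^0](y)+\int(L_kK)(y-z)\{\chi(z)-\chi(y)\}(a^0-\bar a)(z)\,\nu(dz).$$

By (5.6), (5.21), and Cauchy–Schwarz, the integral has absolute value at most $C\chi(y)(\Gamma+t_n)/R$. In view of (5.20), $a$ is feasible when $C_3$ is large.

Optimality of $\bar a$ over a convex set now gives $\int\chi\bar a(a^0-\bar a)d\nu\ge0$. Apply Cauchy–Schwarz, and sum (5.21) against the exponential weight, to obtain

$$c\Gamma^2\le\int\chi\bar a^2d\nu\le\int\chi(a^0)^2d\nu\le Ct_nR\le C't_n(\Gamma+t_n).$$

Thus $\Gamma\le Ct_n$, and $\|K*(\bar a\nu)\|_{C^d(J)}\le Ct_n$.

It follows that all constraints are strict where $|y_1|\ge Ct_n^{1/2}$. If $|Y_{i1}|>Ct_n^{1/2}+1$ and $\bar a(Y_i)\ne0$, that coordinate could be shrunk slightly without losing feasibility. Hence $\bar a(Y_i)=0$ for all such $i$.

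It remains to restore the sum constraint. The weight vector $\bar p$ associated with $\bar a$ is the Euclidean projection of $p_{unif}$ onto the cone defined by (2.1). Therefore $\langle\bar p-p_{unif},\bar p\rangle=0$. With $S=\sum_i\bar p_i$, this gives $|\bar p|^2=S/n$ and

$$0\le1-S=n|\bar p-p_{unif}|^2=\frac1n\int\bar a^2d\nu\le\frac1n\int(a^0)^2d\nu\le\frac{Ct_n}{nh}.$$

Any $p$ in the cone with $\sum_ip_i=1$ satisfies $\langle\bar p,p\rangle\ge\langle p_{unif},p\rangle=1/n$. Hence $|p|\ge1/(n|\bar p|)=|\bar p/S|$. Since $D_{L_2}(p)=|p|^2-1/n$, we conclude that $\hat p=\bar p/S$. Part ii) follows from (5.1), with $1+\Theta=1/S$, because $nh\asymp h^{-(2d+5)}$.

*Part iii).* Choose $k$ with $d_k=d$, and put

$$E_n=\{x\in\mathcal J:c_1\omega_n(\log n)^{1/4}\le|x_1|\le2c_1\omega_n(\log n)^{1/4}\}.$$

For $r\le2$ and large $n$, this set contains at least $h^{-1/2}$ disjoint cubes of side $h$. On it, (5.19) gives $\lambda_k\le C(c_1^2\sqrt{\log n}+1)$. Take $c_1$ small and apply Theorem 2 ii). □

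*Proof of Corollary 2.* In case i), $\omega_n\to0$ and $h/\omega_n\to0$. Substitute $x_1=\omega_ns$. By (5.18), $\lambda\to bs^2$ in $[0,\infty]^T$, locally uniformly off a null set. By (5.19) and Lemma 3, the integrands of $A_n$, $V_n$, and $W_n$ are dominated by $C\exp\{-c(|s|-1)_+^2\}$.

Dominated convergence gives $V_n\asymp\omega_n$ and $W_n=o(\omega_n)$, and shows that $A_n/\omega_n$ tends to the stated integral. This integral is positive by Lemma 3. Apply Theorem 1 ii).

In case ii), $\omega_n\asymp h$, and (5.19) gives $V_n+W_n=O(h)$. Theorem 1 i) supplies the upper bound. For $d_k=d$, there are at least $ch^{1-r}\to\infty$ disjoint unit cubes in $J$ on which $\lambda_k$ is bounded. Lemma 5, with $s$ constant, gives $nh^rD_{CM}(\hat p)\ge ch$ with probability tending to one. □
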